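# Robust Time Averaged Consensus in a Direct Coupled Coherent Quantum Observer Network: An Exact Admittance Criterion for a Single Qubit Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct coupled network of quantum harmonic oscillators is known to reach a time averaged consensus on one spin component of a qubit whose own Hamiltonian is zero. This paper asks which networks retain the consensus value when that Hamiltonian is small but unknown. We consider sequences of networks with bounded total coupling to the qubit and convergent driving point admittances. The mean square error is evaluated in the ground state of the augmented system, and the limit along the sequence is taken before the limit of long averaging time. The error is shown to be uniformly small if and only if a logarithmic mean of the low frequency admittance exceeds $\pi\|\alpha_1\|^2$, where $\alpha_1$ is the output vector of the observer elements. Otherwise, an arbitrarily small qubit Hamiltonian drives the consensus value to zero. For equal weights and a divergent sum of inverse degrees, the condition $\|\alpha_1\|^2<1/(\pi\sqrt2)$ is sufficient on all graphs, and chains show that this constant is best possible.

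## I. Introduction

Direct coupled coherent quantum observers have been studied for both linear and finite level plants; e.g., see [1]–[5]. In [1], Petersen connects a qubit to oscillators arranged on an arbitrary connected graph, and shows that the time average of every output converges to a chosen spin component. The qubit Hamiltonian is taken to be zero, so this component is conserved, and the conclusion is the same for all graphs and all weights.

We ask whether this consensus survives a small unknown qubit Hamiltonian, and how the answer depends on the graph. We measure the error in the ground state of the augmented system. The outputs still agree with one another, but in any one finite network they can agree on a value unrelated to the initial spin. We therefore consider sequences of networks, with bounded total coupling to the plant and convergent admittances. Theorem 1 gives a necessary and sufficient condition for such a sequence to retain the initial spin. Theorem 2 shows that, for equal weights and a divergent sum of inverse degrees, no graphs do worse than chains. Uncorrelated initial states and thermal states are not treated.

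The augmented system is a spin-boson model [6], and is therefore related to a one dimensional Ising model in continuous time [7], [8]. Let $Q(t)$ be the energy of a reversed domain of length $t$. The heuristic argument of Thouless [9] compares $Q(t)$ with the entropy $2\log t$. For interactions comparable to $t^{-2}$, the transition was established in [10]–[12] on the lattice and in [7], [8], [13] in continuous time. The critical jump for interactions asymptotic to a multiple of $t^{-2}$ is determined in [14]. The interaction produced by a general graph need not have any such pointwise behaviour.

The closest result for irregular interactions is due to Wang, Li, Chen and Yao [15]. They show that a lattice chain with summable ferromagnetic couplings orders at *some* temperature if and only if $\liminf Q(t)/\log t>0$. They also give a necessary condition at a given temperature in terms of the upper limit. These results do not locate the threshold. Our interactions are arbitrary mixtures of exponentials, and for this narrower class we show that the exact threshold at small flip rate is
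$$\liminf_{t\to\infty}Q(t)/\log t>2,$$
with no order in the case of equality.

## II. Quantum Systems

**Quantum Plant**

The plant variables are the Pauli operators $x_p=(\sigma_1,\sigma_2,\sigma_3)^T$. The plant Hamiltonian is $\mathcal H_p=r_p^Tx_p$, and the variable to be estimated is $z_p=C_px_p$ with $\|C_p\|=1$. After a rotation of the spin axes,
$$z_p(0)=z=\sigma_3,\qquad \mathcal H_p=-\Delta\sigma_1-hz,\qquad \Delta\ge0,\qquad \Delta^2+h^2=\|r_p\|^2 .$$
The case treated in [1] is $r_p=0$.

**Quantum Observer Network**

We use the network of [1] without modification. Let $(\mathcal G,E)$ be a finite connected simple graph in which node $0$ is the plant. The edges have weights $\tilde\mu_{ij}=\tilde\mu_{ji}>0$, and $\tilde\mu_{ij}=0$ for non-edges. Each node $i\ge1$ is an oscillator with variables $x_{oi}=(q_i,p_i)^T$, where $[q_i,p_i]=2\mathbf i$. Its Hamiltonian is $\frac12\omega_ix_{oi}^Tx_{oi}$ with $\omega_i=\sum_{j\ge0}\tilde\mu_{ij}$, and its output is $z_{oi}=\alpha_1^Tx_{oi}$ with $0\ne\alpha_1\in\mathbb R^2$. An edge contributes $-\tilde\mu_{ij}\|\alpha_1\|^{-2}$ times the product of the outputs at its two ends.

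Put $g=1/\|\alpha_1\|$, and rotate each phase plane so that $z_{oi}=q_i/g$. Let $D=\mathrm{diag}(\omega_i)$. Let $L>0$ be the weighted Laplacian with row and column $0$ removed, and let $\mathbf 1$ be the vector of ones. Up to a constant, the total Hamiltonian is
$$H=\tfrac12p^TDp+\tfrac12(q-gz\mathbf 1)^TL(q-gz\mathbf 1)-\Delta\sigma_1-hz. \tag{1}$$
The reflection $(z,q,p)\mapsto-(z,q,p)$ is implemented by a unitary which reverses $h$, so we may assume $h\ge0$.

Let $\psi$ be a normalized ground state of $H$ and $\mathcal E$ its energy. The operator $H$ has compact resolvent. For $\Delta>0$, its semigroup improves positivity in the $(z,q)$ representation. Hence $\psi$ is unique and positive, and $\mathcal E$ is analytic in the parameters.

We write $\bar z_p(T)=\frac1T\int_0^Tz_p(t)\,dt$, and similarly $\bar z_{oi}(T)$. The quantity $R_{0i}=(L^{-1})_{ii}$ is the effective resistance between nodes $0$ and $i$.

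**Lemma 1.** *For every $r_p$ and $T>0$,*
$$\|(\bar z_{oi}(T)-\bar z_p(T))\psi\|^2\le\|\alpha_1\|^2R_{0i}/T .$$

*Proof.* Let $u=q_i-gz$. Completing the square and translating $q$ shows that $H-\mathcal E+\theta u+\frac12\theta^2R_{0i}\ge0$ for all real $\theta$. Evaluate this form on $\psi-\theta\varphi$, where $\varphi=(H-\mathcal E+\epsilon)^{-1}u\psi$. The term of order $\theta$ must vanish, and the term of order $\theta^2$ gives $\langle\varphi,u\psi\rangle\le R_{0i}/2$. Letting $\epsilon\to0$, the spectral measure $\rho_u$ of $H-\mathcal E$ in the vector $u\psi$ satisfies $\int x^{-1}\rho_u(dx)\le R_{0i}/2$. Time averaging multiplies this measure by $\sin^2(xT/2)/(xT/2)^2\le2/(xT)$. ∎

Thus the consensus value is $\bar z_p(T)$, and the question is whether it is close to $z_p(0)$. Consider a sequence of networks, indexed by $N$, with a common vector $\alpha_1$. A constant sequence is allowed. The mean square error of the $N$th network is
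$$V_N(T,r_p)=\|(\bar z_p(T)-z_p(0))\psi\|^2. \tag{2}$$
It vanishes when $\Delta=0$, so we assume $\Delta>0$ from now on.

For $s>0$, define $Y_N(s)$ by
$$sY_N(s)=\min_{y:\,y_0=1}\Big\{\mathcal D(y)+s^2\sum_{i\ge1}\frac{y_i^2}{\omega_i}\Big\},\qquad \mathcal D(y)=\sum_{\{i,j\}\in E}\tilde\mu_{ij}(y_i-y_j)^2. \tag{3}$$
This is the driving point admittance at node $0$ of a circuit with inductance $1/\tilde\mu_{ij}$ on each edge and capacitance $1/\omega_i$ from each node $i\ge1$ to ground.

The sequence is called *admissible* if $\sum_j\tilde\mu_{0j}\le\bar\mu$ for a constant $\bar\mu$, and $Y_N(s)$ converges to a limit $Y(s)$ for each $s>0$. By (7) below and Helly's theorem, the first condition implies the second along a subsequence. For an admissible sequence, put
$$\bar Y=\liminf_{\epsilon\to0}\frac1{\log(1/\epsilon)}\int_\epsilon^1Y(s)\frac{ds}s\ \in[0,\infty]. \tag{4}$$

**Definition 1.** An admissible sequence achieves *robust time averaged consensus* if
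$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \sup_{\|r_p\|\le\delta}V_N(T,r_p)=0. \tag{5}$$

By Lemma 1, condition (5) is unchanged if $\bar z_p(T)$ is replaced by the averaged output of any element whose resistance to the plant stays bounded along the sequence.

## III. Robustness of a Direct Coupling Coherent Quantum Observer Network

We first express $m=\langle\psi,z\psi\rangle$ in terms of a random subset of the real line. We then bound $m$ from below and from above, and convert these bounds into statements about (2).

**Normal Modes**

Let $\lambda_k^2$, with $\lambda_k>0$, be the eigenvalues of $D^{1/2}LD^{1/2}$. In an orthonormal eigenbasis, let $\eta_k,\hat q_k,\hat p_k$ be the coordinates of $D^{-1/2}\mathbf 1$, $D^{-1/2}q$, $D^{1/2}p$. The operators $a_k=(\lambda_k\hat q_k+\mathbf i\hat p_k)/(2\sqrt{\lambda_k})$ satisfy $[a_k,a_k^*]=1$. Up to a constant,
$$H=\sum_k2\lambda_k(a_k-zf_k)^*(a_k-zf_k)-\Delta\sigma_1-hz,\qquad f_k=\tfrac12g\eta_k\sqrt{\lambda_k}. \tag{6}$$

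Let $\nu_N$ be the measure with mass $\nu_{N,k}=4\lambda_kf_k^2/g^2=\eta_k^2\lambda_k^2$ at $\lambda_k$. Its total mass is $\mathbf 1^TL\mathbf 1\le\bar\mu$. Minimizing (3) mode by mode gives
$$Y_N(s)=\int\frac{s}{s^2+\lambda^2}\,\nu_N(d\lambda). \tag{7}$$
We also define
$$W(t)=2g^2\!\int\lambda e^{-2\lambda|t|}\nu_N(d\lambda),\qquad Q_N(t)=g^2\!\int\frac{1-e^{-2\lambda t}}{\lambda}\,\nu_N(d\lambda).$$
The function $W$ decreases with $|t|$, and $\int_0^\infty W\le w:=g^2\bar\mu$.

A measure is determined by its transform (7). Hence, for an admissible sequence, $\nu_N$ converges vaguely to a finite measure $\nu$ on $[0,\infty)$, which may have an atom at zero. The functions $Q_N$ have Lipschitz constant at most $2w$, so they converge locally uniformly to the corresponding function $Q$.

Now $\int_{1/t}^\infty Y(s)s^{-1}ds=\int\lambda^{-1}\arctan(\lambda t)\,\nu(d\lambda)$. For each $\epsilon>0$ there is a $c>0$ such that, for all $x\ge0$,
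$$(1-\epsilon)\tfrac2\pi\arctan(cx)\le1-e^{-2x}\le(1+\epsilon)\tfrac2\pi\arctan(x/c).$$
Since $\int_1^\infty Y(s)s^{-1}ds\le\bar\mu$, it follows that
$$\liminf_{t\to\infty}\frac{Q(t)}{\log t}=\frac{2\bar Y}{\pi\|\alpha_1\|^2}. \tag{8}$$

**Path Representation**

Lemmas 2–4 below hold for any Hamiltonian of the form (6) with finitely many modes. A *configuration* $A$ is a finite union of bounded intervals, with boundary points $x_1<\dots<x_{2n}$. Let $dA$ denote Lebesgue measure in these points, summed over $n\ge0$. Put
$$U(A)=\int_A\int_{A^c}W(s-t)\,dt\,ds+2h|A|,\qquad U(t)=U([0,t])=Q_N(t)+2ht .$$

Let $\chi$ be the ground state for $\Delta=0$ in the sector $z=1$, with energy $\mathcal E_+$. For a bounded interval $\Lambda$, the standard path formula [7], [8] reads
$$Z_\Lambda:=\langle\chi,e^{-|\Lambda|(H-\mathcal E_+)}\chi\rangle=\int_{A\subset\Lambda}\Delta^{2n}e^{-U(A)}\,dA. \tag{9}$$
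To check the constants, expand in powers of $\Delta$, and let $A$ be the set of times at which $z=-1$. On $A$, mode $k$ has the additional energy $4\lambda_kf_k(b_k+b_k^*)+8\lambda_kf_k^2$, where $b_k=a_k-f_k$. The Gaussian vacuum expectation is then $\exp\big(-8\lambda_k^2f_k^2\int_A\int_{A^c}e^{-2\lambda_k|s-t|}\big)$, as required.

Let $\mathbb P_\Lambda$ be the probability measure defined by (9). Since $\langle\chi,\psi\rangle>0$, we have $|\Lambda|^{-1}\log Z_\Lambda\to\mathcal E_+-\mathcal E$. These functions are convex in $h$, so their derivatives converge. As $\partial_h\mathcal E=-m$ and $\partial_h\mathcal E_+=-1$, this gives
$$m=1-2\lim_{|\Lambda|\to\infty}\mathbb E_\Lambda|A|/|\Lambda|. \tag{10}$$

We will need another expression for $U$. Let $\phi_A(r)=|A\triangle(A+r)|$, and let $\hat1_A$ be the Fourier transform of the indicator of $A$. By Plancherel's theorem,
$$\Phi_A(\lambda):=\lambda^2\!\int_0^\infty\! e^{-\lambda r}\phi_A(r)\,dr=\frac\lambda\pi\int\frac{\zeta^2|\hat1_A(\zeta)|^2}{\zeta^2+\lambda^2}\,d\zeta=\sum_{j,k}(-1)^{j-k}e^{-\lambda|x_j-x_k|}.$$
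The middle expression shows that $\Phi_A(\lambda)/\lambda$ is nonincreasing, with limit $2|A|$ at zero.

The last expression shows that $\Phi_A$ is nondecreasing, from $0$ to $2n$. Indeed, its derivative with respect to $y_l=e^{-\lambda(x_{l+1}-x_l)}$ is
$$-2(1-y_{l-1}+y_{l-1}y_{l-2}-\cdots)(1-y_{l+1}+y_{l+1}y_{l+2}-\cdots)\le0 .$$
Finally,
$$U(A)=g^2\int\frac{\Phi_A(2\lambda)}{2\lambda}\,\nu_N(d\lambda)+h\lim_{\lambda\to0}\frac{\Phi_A(\lambda)}\lambda. \tag{11}$$

**A Lower Bound on $m$**

For almost every configuration, the distances between boundary points are distinct. Match the two closest points, remove them, and repeat. We call the result the *pairs* of the configuration. The *interval* of a pair is the closed interval between its points, and its length is denoted by $\ell$. Up to finitely many points, the configuration is the symmetric difference of these intervals. If the procedure is applied to the points of a subfamily of pairs, it returns that subfamily.

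The next two lemmas assume that, for some $\beta>2$ and $K\ge0$,
$$U(t)\ge\beta\log^+t-K\quad\text{for all }t>0. \tag{12}$$
The first extends this bound from intervals to all configurations with an arbitrarily small loss in $\beta$.

**Lemma 2.** *Suppose (12) holds and $0<\epsilon<1$. If $B$ has pairs of lengths $\ell_1,\dots,\ell_n$, then*
$$(1+\epsilon)U(B)\ge\beta\sum_i\log^+\ell_i-C_1n,\qquad C_1=\beta\big(3+\log(1/\epsilon)\big)+K .$$

*Proof.* Remove all pairs of length at most $r$. The remaining points are more than $r$ apart, so the configuration $B_r$ which they bound has $\phi_{B_r}(r)=2r\,\#\{i:\ell_i>r\}$. Also $|B\triangle B_r|\le\sum_{\ell_i\le r}\ell_i$. Therefore
$$\phi_B(r)\ge2r\,\#\{i:\ell_i>r\}-2\sum_{\ell_i\le r}\ell_i ,$$
and hence $\int_1^\infty\phi_B(r)r^{-2}dr\ge2\sum_i\log^+\ell_i-2n$. Using $0\le\phi_B(r)\le2nr$, we obtain
$$\int_0^1\Phi_B(\lambda)\frac{d\lambda}\lambda=\int_0^\infty\phi_B(r)\frac{1-(1+r)e^{-r}}{r^2}\,dr\ge2\sum_i\log^+\ell_i-4n. \tag{13}$$

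For $0<u<2n$, let $\lambda(u)$ be the least solution of $\Phi_B(\lambda)=u$, and put $t_u=\epsilon u/(2n\lambda(u))$. Fix $\lambda>0$. If $u>\Phi_B(\lambda)$, then $\lambda(u)>\lambda$, and so
$$\lambda t_u=\frac{\epsilon\lambda}{2n}\,\frac{\Phi_B(\lambda(u))}{\lambda(u)}\le\frac\epsilon{2n}\Phi_B(\lambda).$$
For $u\le\Phi_B(\lambda)$, we use $1-e^{-\lambda t_u}\le1$. Together these give
$$\int_0^{2n}(1-e^{-\lambda t_u})\,du\le(1+\epsilon)\Phi_B(\lambda).$$
Since $\Phi_{[0,t]}(\lambda)=2(1-e^{-\lambda t})$, equation (11) now yields
$$2(1+\epsilon)U(B)\ge\int_0^{2n}U(t_u)\,du\ge\int_0^{2n}\Big(\beta\log^+\frac1{\lambda(u)}-\beta\log\frac{2n}{\epsilon u}-K\Big)du .$$
By Fubini's theorem, $\int_0^{2n}\log^+(1/\lambda(u))\,du$ equals the left side of (13). Also $\int_0^{2n}\log(2n/(\epsilon u))\,du=2n(1+\log(1/\epsilon))$. The stated bound follows. ∎

The next proof is a multiscale Peierls argument in the tradition of Fröhlich and Spencer [10]. The selection rule is chosen so that it works for every decreasing $W$.

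**Lemma 3.** *If (12) holds, then $1-m\le C\Delta^2$, where $C$ depends only on $\beta$ and $K$.*

*Proof.* Choose $\epsilon>0$ such that $\gamma:=\beta(1-4\epsilon)/(1+\epsilon)>2+\epsilon$. Put $r_k=M2^{(1+\epsilon)k}$, with $M$ so large that $\sum_{k\ge0}2^k/r_k\le\epsilon$. The *level* of a pair is the least $k\ge0$ with $\ell\le2^k$. A pair is *within distance $r$ of $x$* if its interval meets $[x-r,x+r]$.

Fix $t_0\in\Lambda$ and a configuration $A$ containing $t_0$. We select pairs of $A$ by processing a queue of points, which initially contains only $t_0$. When $x$ is processed, do the following for each $k$:

- Find the largest $j\ge0$ such that at least $j$ unselected pairs of level $k$ are within distance $jr_k$ of $x$. By maximality, there are exactly $j$ of them.
- Select these pairs and add their points to the queue.

Let $B$ be the configuration bounded by the selected points, and let $A'=A\triangle B$. Since $t_0$ lies in the interval of some pair, $B$ is nonempty.

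After $x$ has been processed, fewer than $j$ unselected pairs of level $k$ are within distance $jr_k$ of $x$, for every $j\ge1$. Hence at most $r/r_k$ of them are within distance $r$. The set $A'$ is covered by the intervals of the unselected pairs. Therefore
$$|A'\cap[x-r,x+r]|\le\epsilon r\quad\text{for all }x\in\partial B,\ r>0. \tag{14}$$

Let $J$ be a component of $B$ or of $B^c$, and let $t\notin J$. On $J$, the function $s\mapsto W(s-t)$ decreases with the distance from the endpoint of $J$ nearest to $t$. Applying (14) to its level sets gives
$$\int_{J\cap A'}W(s-t)\,ds\le\epsilon\int_JW(s-t)\,ds .$$
Similarly, $|B\cap A'|\le\epsilon|B|$.

Two points which are not separated by $B$ contribute equally to $U(A)$ and $U(A')$. Two points which are separated by $B$ contribute to exactly one of them, and they contribute to $U(A')$ only if one of the points is in $A'$. Also $|A|-|A'|=|B|-2|B\cap A'|$. It follows that
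$$U(A)-U(A')\ge(1-4\epsilon)U(B).$$

The boundary of $A$ is the disjoint union of the boundaries of $B$ and $A'$. We integrate over $A'$ in (9) and apply Lemma 2 to $B$. This gives
$$\mathbb P_\Lambda(t_0\in A)\le\int_{\mathcal B}\ \prod_{\text{pairs of }B}C_2\Delta^22^{-\gamma k}\ dB. \tag{15}$$
Here $k$ is the level of the pair, $\mathcal B$ is the set of possible outcomes $B$, and $C_2$ depends only on $\beta$ and $K$.

The pairs of each $B\in\mathcal B$ form a finite tree of the following kind. The root is $t_0$. Each point $x$ has, for each $k$, an unordered family of $j\ge0$ pairs of level $k$ within distance $jr_k$ of $x$. Both points of each such pair have descendants in the same way.

Let $S_d$ be the integral of the product in (15) over all such trees with at most $d$ generations, including the tree with no pairs. Then $S_0=1$. For $j\ge1$, the pairs of level $k$ within distance $jr_k$ of a point have Lebesgue measure at most $3j2^kr_k$. Put $c_k=3C_2\Delta^22^{(1-\gamma)k}r_k$. Since $\gamma>2+\epsilon$, the sum $c=\sum_kc_k$ is a finite constant times $\Delta^2$. Using $j^j/j!\le e^j$, we have
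$$S_{d+1}\le\prod_k\sum_{j\ge0}\frac{(jc_kS_d^2)^j}{j!}\le\frac1{1-ecS_d^2}$$
whenever $ecS_d^2<1$.

If $8ec\le1$, induction gives $S_d\le1+8ec\le2$ for all $d$. Removing the tree with no pairs, we obtain $\mathbb P_\Lambda(t_0\in A)\le8ec$. This is trivial if $8ec>1$. The lemma now follows from (10). ∎

**An Upper Bound on $m$**

The next lemma is a rigorous form of the argument of Thouless [9]; see [16] for earlier entropy-energy arguments. The strict inequality $\theta<1$ will settle the case of equality in Theorem 1.

**Lemma 4.** *Given $\Delta,w,m_0>0$, there exist $\theta\in(0,1)$ and $C$, depending only on these numbers, with the following property. If $0\le h\le1$ and $m\ge m_0$, then*
$$\theta Q_N(t)+2ht\ge2\log t-C\quad\text{for all }t>0 .$$

*Proof.* Identify $A$ with the path $\tau(t)=1-2\cdot1_A(t)$. We use the FKG inequality [17]: increasing events are positively correlated in a finite Ising model with nonnegative pair couplings and arbitrary fields. Restricting the boundary points in (9) to a sufficiently fine grid gives such a model. By convergence of Riemann sums, the inequality passes to $\mathbb P_\Lambda$ for events whose boundaries are null sets. This covers the increasing events used below.

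Define the increasing events
$$F_x^+=\Big\{\int_x^t\tau>0\ \text{ for all }t>x\Big\},\qquad F_x^-=\Big\{\int_t^x\tau>0\ \text{ for all }t<x\Big\}.$$
A primitive of $\tau$ has Lipschitz constant one, and $F_x^+$ occurs at the last time $x$ at which it visits any given level. Hence, for each path, the set of $x\in\Lambda$ for which $F_x^+$ occurs has measure at least $\int_\Lambda\tau$.

For $\Lambda\subset\Lambda'$, the measure $\mathbb P_\Lambda$ is $\mathbb P_{\Lambda'}$ conditioned on an increasing event. Thus $\mathbb P_\Lambda(F_x^+)$ decreases as $\Lambda$ grows. Averaging over $x$ in a long interval and using (10), we get $\mathbb P_{[-R,R]}(F_0^+)\ge m$ for every $R$. Therefore $\mathbb P_\Lambda(F_x^+)\ge m$ for all $\Lambda$ and $x$, and likewise for $F_x^-$. For $u<0<v$ in $\Lambda$, the FKG inequality gives
$$\mathbb P_\Lambda(F_u^+\cap F_u^-\cap F_v^+\cap F_v^-)\ge m_0^4. \tag{16}$$

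Let $I=[u,v]$ and $\ell=v-u$. Reversing $\tau$ on $I$ increases $U$ by at most $X+2h\ell$, where
$$X=\int_I\tau(s)G(s)\,ds,\qquad G(s)=\int_{I^c}W(s-t)\tau(t)\,dt .$$
Put $G_0(s)=\int_{I^c}W(s-t)\,dt$. Then $|G|\le G_0\le2w$ and $\int_IG_0=Q_N(\ell)$. Since $W$ is monotone, the total variation of $G$ on $I$ is at most $2w$.

Divide $I$ into unit cells $J_k$ and a remainder of length less than one. Put $c_k=\int_{J_k}G_0\le2w$. Let $\xi_k$ be the indicator of the event $|\int_{J_k}\tau|\le\frac12$. Replacing $G$ by its mean on each cell gives
$$X\le Q_N(\ell)-\tfrac12\sum_kc_k\xi_k+2w,\qquad\sum_kc_k\ge Q_N(\ell)-2w .$$

Changing the path on one cell changes $U$ by at most $2w+2$. Condition on the path outside that cell. The law of the boundary points inside it then has density at least $e^{-2w-2}$ with respect to a Poisson process of rate $\Delta$ conditioned on its parity. Hence the conditional probability that $\xi_k=1$ is at least some $p_0=p_0(\Delta,w)>0$.

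Since $1-e^{-y}\ge y/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E_\Lambda\exp\Big(-\frac1{2w}\sum_kc_k\xi_k\Big)\le\exp\Big(-\frac{p_0}{4w}\sum_kc_k\Big).$$
By Markov's inequality, outside an event of probability $m_0^4/2$ we have
$$X\le\theta Q_N(\ell)+C_3,\qquad\theta=1-p_0/4, \tag{17}$$
where $C_3$ depends only on $w$ and $m_0$. Thus the event in (16) and the bound (17) hold together with probability at least $m_0^4/2$.

On this joint event, consider the map $(A,u,v)\mapsto A\triangle[u,v]$. The primitive of the new path has its unique maximum on $(-\infty,0]$ at $u$, and its unique minimum on $[0,\infty)$ at $v$. Hence the map is injective. It preserves Lebesgue measure, because it only adds $u$ and $v$ to the list of boundary points. It multiplies the weight in (9) by at least $\Delta^2e^{-\theta Q_N(\ell)-2h\ell-C_3}$.

The image has probability at most one. Letting $\Lambda$ increase to $\mathbb R$, we obtain
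$$\tfrac12m_0^4\Delta^2e^{-C_3}\int_0^\infty\ell\,e^{-\theta Q_N(\ell)-2h\ell}\,d\ell\le1 .$$
Since $Q_N$ is increasing, the integral is at least $\frac12t^2e^{-\theta Q_N(t)-2ht}$ for every $t>0$. ∎

**The Estimation Error**

Let $\rho$ be the spectral measure of $H-\mathcal E$ in the unit vector $z\psi$. Then $\rho(\{0\})=m^2$. Since $\|\bar z_p(T)\|\le1$ and $1-y^{-1}\sin y\le2y/(1+y)$ for $y>0$, we have
$$V_N\le2-2\,\mathrm{Re}\langle\bar z_p(T)\psi,z\psi\rangle\le4(1-P),\qquad P=\int\frac{\rho(dx)}{1+xT}. \tag{18}$$

*Suppose first that $\pi\|\alpha_1\|^2<\bar Y$.* By (8), there exist $\theta_0\in(0,1)$, $\beta>2$ and $K$ such that $\theta_0^2Q(t)\ge\beta\log^+t-K+1$ for all $t$. Fix $h_0>0$. For all large $N$,
$$\theta_0^2Q_N(t)+2h_0t\ge\beta\log^+t-K\quad\text{for all }t>0. \tag{19}$$
Indeed, the linear term suffices for large $t$, and $Q_N\to Q$ uniformly on the remaining bounded interval. For $h\ge h_0$, Lemma 3 gives $P\ge m^2\ge1-2C\Delta^2$, with $C$ independent of $h_0$.

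To treat $0\le h<h_0$, we weaken the slow modes and use convexity. This device goes back to [18], and a related one is used in [14]. Fix $T$, and call a mode *slow* if $2\lambda_k<1/T$. Put $\kappa_N=g^2\nu_N([0,1/(2T)))$. Since $Q$ is unbounded, $\nu([0,1/(2T)))>0$, and so $\liminf_N\kappa_N>0$.

After a constant is dropped, the coupling term in (6) is $-z\sum_kv_k(a_k+a_k^*)$, where $v_k^2=g^2\lambda_k\nu_{N,k}$. Multiply $v_k$ by $\theta\in[\theta_0,1]$ for each slow mode, and let $\mathcal E(\theta,h)$ be the resulting ground energy. It is concave in $\theta$ and has Lipschitz constant one in $h$.

For a slow mode, commuting $a_k$ with the modified Hamiltonian gives $(H-\mathcal E+2\lambda_k)a_k\psi=\theta v_kz\psi$. Hence
$$-\partial_\theta\mathcal E=\sum_{\text{slow}}v_k\langle\psi,z(a_k+a_k^*)\psi\rangle=\theta g^2\sum_{\text{slow}}\nu_{N,k}\int\frac{2\lambda_k}{x+2\lambda_k}\,\rho(dx).$$
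This lies between $\theta\kappa_Nm^2$ and $\theta\kappa_NP$, where $m$ and $P$ refer to the modified Hamiltonian. For $\theta_0\le\theta<1$ and $0\le h<h_0$, concavity therefore gives
$$\begin{aligned}
\kappa_NP(1,h)&\ge\frac{\mathcal E(\theta,h)-\mathcal E(1,h)}{1-\theta}\ge\frac{\mathcal E(\theta,h_0)-\mathcal E(1,h_0)-2h_0}{1-\theta}\\
&\ge\theta\kappa_N\,m(\theta,h_0)^2-\frac{2h_0}{1-\theta}.
\end{aligned}$$
By (19), Lemma 3 also applies to the modified Hamiltonian, so $m(\theta,h_0)^2\ge1-2C\Delta^2$. Now let $N\to\infty$, then $h_0\to0$, and then $\theta\to1$. By (18),
$$\limsup_{N\to\infty}\ \sup_{\|r_p\|\le\delta}V_N(T,r_p)\le8C\delta^2\quad\text{for all }T,\delta>0 .$$

*Suppose next that $\pi\|\alpha_1\|^2\ge\bar Y$.* Fix $\Delta>0$, and write $m=m_N(h)$. This function is nondecreasing in $h$, because $\mathcal E$ is concave in $h$, and $m_N(0)=0$ by symmetry. We claim that
$$\lim_{h\downarrow0}\limsup_{N\to\infty}m_N(h)=0. \tag{20}$$
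Otherwise, there is an $m_0>0$ such that, for each $h\in(0,1]$, we have $m_N(h)\ge m_0$ for infinitely many $N$. Apply Lemma 4, let $N\to\infty$, and then let $h\to0$. This gives $\theta Q(t)\ge2\log t-C$ with $\theta<1$, which contradicts (8).

Now let $\psi$ and $\rho$ refer to $h=0$, and fix $x>0$. Put $a=\rho([0,x])^{1/2}$. If $a>0$, let $\varphi$ be the normalized projection of $z\psi$ onto the spectral interval $[0,x]$ of $H-\mathcal E$. Under the reflection, $\psi$ is even and $\varphi$ is odd. The trial vector $(\psi+\varphi)/\sqrt2$ therefore gives, for every $h>0$,
$$\mathcal E(0)-h\,m_N(h)\le\mathcal E(h)\le\mathcal E(0)+\tfrac12x-ha .$$
Thus $a\le m_N(h)+x/(2h)$. Consequently,
$$\|\bar z_p(T)\psi\|^2=\int\frac{\sin^2(yT/2)}{(yT/2)^2}\,\rho(dy)\le\Big(m_N(h)+\frac x{2h}\Big)^2+\frac4{x^2T^2}.$$
Take $x=T^{-1/2}$, and let $N\to\infty$, then $T\to\infty$, and then $h\to0$. By (20), the right side tends to zero.

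The two cases together prove our main result.

**Theorem 1.** *Consider a single qubit plant with $\|C_p\|=1$ and an admissible sequence of observer networks, with the error (2) evaluated in the ground state. The sequence achieves robust time averaged consensus if and only if*
$$\pi\|\alpha_1\|^2<\bar Y. \tag{21}$$

*(i) If (21) holds, there is a constant $C$ such that, for all $T,\delta>0$,*
$$\limsup_{N\to\infty}\ \sup_{\|r_p\|\le\delta}V_N(T,r_p)\le C\delta^2 .$$

*(ii) If (21) fails, then for every $r_p\ne0$ with $C_pr_p=0$,*
$$\lim_{T\to\infty}\limsup_{N\to\infty}\|\bar z_p(T)\psi\|=0 .$$
*Hence the mean square error tends to one in the same limit.*

**Remark 1.** If $C_pr_p=0$, the vectors $\psi$ and $z\psi$ are orthonormal, and their span contains states with any prescribed distribution of $z_p(0)$. The quantity $\|(\bar z_p(T)-z)z\psi\|^2$ is also bounded by the middle expression in (18). Hence, for such $r_p$, the bound in (i) holds with $2C$ in place of $C$ for every initial state in this span.

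**Remark 2.** Apart from (8), the proof uses only the form (6) and the vague convergence of measures $\nu_N$ of bounded mass. It therefore applies to finite mode approximations of a spin-boson model with an arbitrary finite measure $\nu$. For these, (i) holds if $\liminf Q(t)/\log t>2$, and (ii) holds otherwise.

## IV. Constructing a Robust Network with Equal Weights

One of the designs suggested in [1] gives every edge the same weight $\omega_0$. Changing $\omega_0$ only rescales $s$ in (3) and does not affect $\bar Y$, so we take $\omega_0=1$. Then $\omega_i$ is the degree $d_i$ of node $i$, and the total capacitance is $M_N=\sum_{i\ge1}1/d_i$.

Adding edges lowers the resistances, but it also lowers the capacitances. It is therefore not clear which graphs minimize $\bar Y$. The next lemma shows that the two effects are linked. Its proof refines the excess resistance method of Coppersmith, Feige and Shearer [19].

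We use four standard facts about effective resistance; e.g., see [20]:

- It is a metric.
- It adds across cut nodes.
- It satisfies $\mathcal D(y)\ge(y_u-y_v)^2/R_{uv}$ for every $y$.
- Its sum over the edges of a connected graph with $n$ nodes and unit weights is $n-1$ (Foster's theorem).

**Lemma 5.** *In a finite connected simple graph with unit weights, $R_{uv}\le2\sum_i1/d_i$ for any two distinct nodes $u,v$.*

*Proof.* First suppose that the graph is 2-connected. Put $x_i=1/(d_i+1)$ and $X=\sum_ix_i$. For an edge $\{i,j\}$, take $y_i=x_i$, $y_j=-x_j$ and $y=0$ elsewhere. Then
$$\mathcal D(y)=(x_i+x_j)^2+(d_i-1)x_i^2+(d_j-1)x_j^2\le x_i+x_j,$$
so $R_{ij}\ge x_i+x_j$. By Foster's theorem, the nonnegative excesses $R_{ij}-x_i-x_j$ sum to $X-1$. In particular, $X\ge1$.

There is a cycle through $u$ and $v$. Applying the triangle inequality along both of its arcs gives $2R_{uv}\le2X+(X-1)$. Hence
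$$R_{uv}\le2X-1. \tag{22}$$
This also holds if the graph is a single edge.

Now consider a general graph. Suppose that removing a node $c$ leaves a component, with $k$ nodes, which contains neither $u$ nor $v$. Its nodes have degree at most $k$, so they contribute at least one to $\sum_i1/d_i$. Deleting this component leaves $R_{uv}$ unchanged and increases $1/d_c$ by less than one. We may therefore assume that there are no such components.

The graph is then a string of blocks from $u$ to $v$. Each block is a single edge or is 2-connected, and consecutive blocks share one node. Add (22) over the blocks, and assign one of the terms $-1$ to each shared node. A node in only one block contributes $2/(d_i+1)$. A shared node with degrees $d',d''\ge1$ in its two blocks contributes
$$\frac2{d'+1}+\frac2{d''+1}-1\le\frac2{d'+d''}.$$
Here we used convexity: for fixed $d'+d''$, the left side is largest at $d'=1$, where equality holds. ∎

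We now bound $\bar Y$ for an admissible sequence with unit weights. Taking $y\equiv1$ in (3) gives $Y_N(s)\le sM_N$. Hence $\bar Y=0$ unless $M_N\to\infty$.

Suppose that $M_N\to\infty$. Fix $s>0$ and an integer $n\ge2$, and let $y$ be the minimizer in (3). For large $N$, some node has $y_i\le1/n$, since otherwise $s^2M_N/n^2\le sY_N(s)\le\bar\mu$.

For $1\le k<n$, let $y^{(k)}$ be $y$ truncated to the interval $[k/n,(k+1)/n]$. Let $M^{(k)}$ be the sum of $1/d_i$ over the nodes with $k/n<y_i<(k+1)/n$. Then $\mathcal D(y)\ge\sum_k\mathcal D(y^{(k)})$.

For a given $k$, add edges so that each of the nonempty sets $\{y\le k/n\}$ and $\{y\ge(k+1)/n\}$ becomes a clique. This changes neither $\mathcal D(y^{(k)})$ nor $M^{(k)}$. Each clique contributes at most $2$ to the sum of inverse degrees. Lemma 5, applied to one node from each clique, gives
$$\mathcal D(y^{(k)})\ge\frac1{2n^2(M^{(k)}+4)}.$$
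By the inequality of arithmetic and geometric means,
$$sY_N(s)\ge\sum_{k=1}^{n-1}\Big(\frac1{2n^2(M^{(k)}+4)}+\frac{s^2k^2}{n^2}M^{(k)}\Big)\ge\sum_{k=1}^{n-1}\Big(\frac{\sqrt2\,sk}{n^2}-4s^2\Big).$$
Therefore $Y(s)\ge(1-1/n)/\sqrt2-4ns$. Letting $s\to0$ and then $n\to\infty$, we find $\liminf_{s\to0}Y(s)\ge1/\sqrt2$, and so $\bar Y\ge1/\sqrt2$.

Finally, consider a chain of $N$ oscillators with the plant at one end. The quantities $c_N=sY_N(s)$ satisfy
$$c_{N+1}=\frac{c_N+s^2/2}{1+c_N+s^2/2}.$$
This map is a contraction on $[0,\infty)$, so the sequence is admissible. The fixed point gives $Y(s)=(\sqrt{s^2+8}-s)/4$, and hence $\bar Y=1/\sqrt2$. Combining these calculations with Theorem 1, we arrive at the following result.

**Theorem 2.** *Consider an admissible sequence of observer networks in which all edges have the same weight $\omega_0$. If $\sum_{i\ge1}1/d_i\to\infty$, then $\bar Y\ge1/\sqrt2$, and the sequence achieves robust time averaged consensus whenever*
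$$\|\alpha_1\|^2<\frac1{\pi\sqrt2}. \tag{23}$$
*For chains of increasing length with the plant at one end, (23) is also necessary. If the sum of inverse degrees does not tend to infinity, then $\bar Y=0$, and no choice of $\alpha_1$ gives robust time averaged consensus.*

**Remark 3.** Suppose that the networks have unit weights and form an admissible sequence of induced subgraphs exhausting an infinite connected graph of maximum degree $d$. Let $n(r)$ be the number of observer nodes within distance $r$ of the plant. In (3), either one of these nodes has $y_i\le\frac12$ or none does. Hence
$$sY(s)\ge\min\Big\{\frac1{4r},\ \frac{s^2n(r)}{4d}\Big\}.$$
If $n(r)/r\to\infty$, taking $r=\lfloor\epsilon/s\rfloor$ with $\epsilon$ arbitrarily small shows that $\bar Y=\infty$. Such networks, which include the square lattice, are robust for every $\alpha_1$.

## V. Illustrative Example

We take the values $C_p=[1\ 0\ 0]$, $\alpha_1=[1\ 0]^T$ and $\omega_0=1$ from the example in [1]. Condition (21) is then $\bar Y>\pi$.

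The network in [1] is the complete graph on the plant and five oscillators. Like every fixed network, it has $\bar Y=0$. If $\mathcal H_p=-\Delta\sigma_3$ in the original spin axes, with any $\Delta\ne0$, then all five averaged outputs converge to zero in mean square in the ground state. The variable $z_p(0)$, however, takes the values $\pm1$.

Now attach $k$ separate chains of length $N$ to the plant. The admittances add, so $\bar Y=k/\sqrt2$. Since $\pi\sqrt2\approx4.44$, four chains lose the initial spin as $N\to\infty$. Five chains retain it with mean square error $O(\|r_p\|^2)$.

The last network has unequal weights. It is a star with $n$ leaves of weight $e^{-n^2}$ for each $n\le N$. The measure $\nu$ has mass $ne^{-n^2}$ at $\lambda=e^{-n^2}$, and so
$$\int_\epsilon^\infty Y(s)\frac{ds}s=\sum_{n\ge1}n\arctan\big(e^{-n^2}/\epsilon\big)=\Big(\frac\pi4+o(1)\Big)\log\frac1\epsilon .$$
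For the limiting interaction, $t^2W(t)$ tends to infinity along $t=e^{n^2}$ and to zero along $t=e^{n^2+n}$. No pointwise comparison with an inverse square interaction is therefore available in either direction. Theorem 1 shows that this sequence is robust exactly when $\|\alpha_1\|<1/2$.
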